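# The exact error margin of a viscosity method for strict pseudocontractions and monotone inclusions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a viscosity forward–backward method for a strict pseudocontraction and two monotone operators in a Hilbert space. Under standard restrictions on the control sequences, we determine, for each individual problem, all vanishing error tolerances under which every orbit converges strongly. The answer depends on the problem through a single number $\rho\in[0,\infty]$. In finite dimensions, $\rho$ is the depth of the viscosity direction in the normal cone of the solution set. In particular, errors of the same order as the viscosity weights are harmless up to an exact constant. The same law, with a margin given by orbit averages, holds for the unrelaxed viscosity iteration of a nonexpansive mapping in a uniformly smooth Banach space, provided the weights vary slowly. It fails in the plane with the $\ell^1$ norm.

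## 1. Introduction and Preliminaries

The methods of Halpern [9] and Moudafi [13] select one solution of a fixed point or inclusion problem by adding a contraction with a vanishing weight. When resolvents are computed approximately, the errors are usually assumed to be summable or negligible compared with this weight; see [4, 8, 11, 18]. Errors that are merely bounded lead to approximate solutions [12]. The usual conditions make no use of the particular problem being solved. We ask exactly which errors a *given* problem can absorb.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We write $F(S)$ for the fixed point set of $S$. The following data are fixed.

- $S:C\to C$ is a $\kappa$-strict pseudocontraction [5], $0\le\kappa<1$, that is, $\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(x-Sx)-(y-Sy)\|^2$.
- $A:C\to H$ is $\xi$-inverse-strongly monotone, $\xi>0$, that is, $\langle Ax-Ay,x-y\rangle\ge\xi\|Ax-Ay\|^2$.
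- $B$ is maximal monotone on $H$, and $\operatorname{Dom}B\subset C$.
- $f:C\to C$ is $\alpha$-Lipschitz with $0\le\alpha<1$. We put $\tau=1-\alpha$.

Assume that $\mathcal F=F(S)\cap(A+B)^{-1}(0)\ne\emptyset$. This set is closed and convex. Let $\bar x$ be the unique fixed point of $P_{\mathcal F}f$. Put $U_\lambda=(I+\lambda B)^{-1}(I-\lambda A)$, $U_n=U_{\lambda_n}$ and $T_n=\gamma_nI+(1-\gamma_n)S$. The method of [S] is

$$
\begin{cases}
z_n\in C,\quad \|z_n-U_nx_n\|\le e_n,\\
y_n=\alpha_{n,1}z_n+\alpha_{n,2}f(x_n)+\alpha_{n,3}x_n,\\
x_{n+1}=\beta_nx_n+(1-\beta_n)T_ny_n .
\end{cases}\tag{1.1}
$$

We suppose that there are constants $a>0$ and $b<1$ such that

- **(C1)** $\alpha_{n,i}\ge0$, $\sum_i\alpha_{n,i}=1$, $\alpha_{n,1}\ge a$, $0<\alpha_{n,2}\to0$ and $\sum_n\alpha_{n,2}=\infty$;
- **(C2)** $0\le\beta_n\le b$, $\kappa\le\gamma_n\le b$ and $\beta_n+\gamma_n-\kappa\ge a$;
- **(C3)** $a\le\lambda_n\le2\xi b$.

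These restrictions are weaker than those in [S]. An *orbit* is a sequence generated by (1.1) from some $x_1\in C$ and some choice of the $z_n$. A sequence of tolerances $0\le e_n\to0$ is *admissible* if every orbit converges strongly to $\bar x$.

Theorem 2.1 of [S] asserts that every such sequence is admissible, although its boundedness argument uses summability. (That theorem calls $S$ quasi-strict, but its proof uses the two-point inequality above.) We shall see that the assertion is true only for well-posed problems, and that there is a continuum of intermediate cases.

For $x\ne0$ put $j(x)=x/\|x\|$, and put $j(0)=0$. Define

$$
g=\bar x-f(\bar x),\qquad \psi(x)=\langle g,j(x-\bar x)\rangle,\qquad R(x)=\|x-Sx\|+\|x-U_\xi x\|.
$$

Let $\mathcal Q$ be the family of bounded sequences $\{q_k\}\subset C$ with $R(q_k)\to0$ and $\inf_k\|q_k-\bar x\|>0$. The **error margin** of the problem is

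$$
\rho=\inf_{\{q_k\}\in\mathcal Q}\ \liminf_{k\to\infty}\psi(q_k),\qquad \inf\emptyset=\infty. \tag{1.2}
$$

It does not depend on the control sequences. Given weights $h_n>0$ and errors $\varepsilon_n\ge0$, consider the condition

$$
\limsup_{m\to\infty}\ \sup_{n\ge m}\ \sum_{k=m}^n(\varepsilon_k-\sigma h_k)\le0\quad\text{for every real }\sigma>\rho. \tag{$E_\rho$}
$$

Both classical criteria, $\sum\varepsilon_n<\infty$ and $\varepsilon_n=o(h_n)$, imply $(E_0)$. Condition $(E_\rho)$ also allows an additional term $\rho h_n$, and $(E_\infty)$ is void. Theorem 2.1 below shows that $(E_\rho)$ is necessary and sufficient for admissibility. Theorem 2.6 treats the unrelaxed iteration in uniformly smooth spaces, where the margin can be different.

The closest earlier idea is that gradient-type methods still reach a sharp minimum when the noise is below the sharpness modulus [14, 16]. In finite dimensions, $\rho>0$ is a nondegeneracy condition of the kind used in [6]. Conditions on sums over windows characterize the permissible noise in stochastic approximation [17], and stability of contraction-like mappings under vanishing errors is studied in [7]. To our knowledge, no problem-by-problem characterization has been given for Halpern or viscosity iterations. No compactness, projection onto $\mathcal F$ or error bound is needed for ours.

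We shall use the elementary inequalities

$$
\|u+v\|\le\|u\|+\langle v,j(u+v)\rangle,\qquad \|j(u)-j(v)\|\le 2\|u-v\|/\|v\|\quad(v\ne0), \tag{1.3}
$$

and the following lemmas.

**Lemma 1.1** (see [3, 5]). *For $0<\lambda<2\xi$, the mapping $U_\lambda:C\to C$ is nonexpansive, with fixed point set $(A+B)^{-1}(0)$. Each $T_n$ is nonexpansive, $S$ is Lipschitz, and $I-S$ and $I-U_\xi$ are demiclosed at zero. For $x\in C$,*

$$
\|U_\lambda x-\bar x\|^2\le\|x-\bar x\|^2-\Big(1-\frac{\lambda}{2\xi}\Big)\|x-U_\lambda x\|^2,
$$

$$
\|T_nx-\bar x\|^2\le\|x-\bar x\|^2-(1-\gamma_n)(\gamma_n-\kappa)\|x-Sx\|^2 .
$$

**Lemma 1.2.** *The number $\|x-U_\lambda x\|$ lies between $\|x-U_\xi x\|$ and $(\lambda/\xi)\|x-U_\xi x\|$.*

*Proof.* Put $u=x-U_\lambda x$ and $v=x-U_\xi x$. Monotonicity of $B$ gives $\langle u/\lambda-v/\xi,u-v\rangle\le0$. By the Cauchy–Schwarz inequality, $(\|u\|/\lambda-\|v\|/\xi)(\|u\|-\|v\|)\le0$. ∎

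**Lemma 1.3.** *Let $C$ be a convex subset of a normed space, $\bar x\in C$, $r>0$, and let $\Phi:C\to C$ be nonexpansive. If $\|\Phi q-\bar x\|\le r-s$ for all $q\in C$ with $\|q-\bar x\|=r$, then*

$$
\|\Phi x-\bar x\|\le\max\{r+\|\Phi\bar x-\bar x\|,\ \|x-\bar x\|-s\},\qquad x\in C .
$$

*Proof.* If $\|x-\bar x\|<r$, compare $\Phi x$ with $\Phi\bar x$. Otherwise compare it with $\Phi q$, where $q\in[\bar x,x]$ and $\|q-\bar x\|=r$. ∎

**Lemma 1.4.** *Suppose that $d_{n+1}\le\max\{s,d_n+u_n\}$ for large $n$, that $\sum u_n=-\infty$, and that $\limsup_m\sup_{n\ge m}\sum_{k=m}^nu_k\le0$. Then $\limsup d_n\le s$.*

*Proof.* For large $N$ and $n\ge N$, induction gives

$$
d_{n+1}\le\max\Big\{d_N+\sum_{k=N}^nu_k,\ \ s+\max_{N<m\le n+1}\sum_{k=m}^nu_k\Big\}.
$$

Let $n\to\infty$ and then $N\to\infty$. ∎

**Lemma 1.5** ([19, Theorem 4.2]). *Let $C$ be a closed convex subset of a uniformly smooth Banach space. Let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$, and let $f:C\to C$ be a contraction. Suppose that $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_{n+1}/\alpha_n\to1$. Then $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n$ converges strongly to a point of $F(T)$ that depends only on $T$ and $f$.*

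## 2. Main results

**Theorem 2.1.** *Assume (C1)–(C3), let $0\le e_n\to0$, and put*

$$
h_n=(1-\beta_n)\alpha_{n,2},\qquad \varepsilon_n=(1-\beta_n)\alpha_{n,1}e_n .
$$

*Then $\rho\in[0,\|g\|]\cup\{\infty\}$, and $\{e_n\}$ is admissible if and only if $(E_\rho)$ holds. If $(E_\rho)$ fails, then from every initial point there is an orbit with*

$$
\liminf\|x_n-\bar x\|=0<\limsup\|x_n-\bar x\|.
$$

*Proof.* By demiclosedness, every weak cluster point $p$ of a sequence in $\mathcal Q$ belongs to $\mathcal F$, and so $\langle g,p-\bar x\rangle\ge0$. Together with $|\psi|\le\|g\|$, this gives the range of $\rho$.

**Step 1. Two estimates for an exact step.** Let $\Phi_n:C\to C$ be the map $x_n\mapsto x_{n+1}$ obtained by taking $z_n=U_nx_n$. It is nonexpansive, and

$$
\|\Phi_n\bar x-\bar x\|\le\|g\|h_n,\qquad \|x_{n+1}-\Phi_nx_n\|\le\varepsilon_n \tag{2.1}
$$

along every orbit. We claim that there is $\nu>0$ with the following property. If $q\in C$, $r=\|q-\bar x\|>0$ and $M=\|g\|+2r$, then

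$$
\|\Phi_nq-\bar x\|\le r-\frac{\nu R(q)^2}{2r}+Mh_n, \tag{2.2}
$$

$$
\|\Phi_nq-\bar x\|\le r-h_n\Big[\psi(q)+\tau r-\frac{2M}{r}\big(2R(q)+M\alpha_{n,2}\big)\Big]. \tag{2.3}
$$

Put

$$
v=\alpha_{n,1}U_nq+(1-\alpha_{n,1})q,\qquad y=v+\alpha_{n,2}(f(q)-q),\qquad w=\beta_nq+(1-\beta_n)T_nv.
$$

Then $\Phi_nq=\beta_nq+(1-\beta_n)T_ny$ and $\|f(q)-q\|\le M$. Hence $\|\Phi_nq-w\|\le Mh_n$. Lemma 1.1 and the identity for the squared norm of a convex combination give

$$
\frac{r^2-\|w-\bar x\|^2}{1-\beta_n}\ge a(1-b)\|q-U_nq\|^2+(1-b)(\gamma_n-\kappa)\|v-Sv\|^2+\beta_n\|q-T_nv\|^2 .
$$

We have $\|q-v\|\le\|q-U_nq\|$ and $(1-\gamma_n)\|v-Sv\|\le\|q-v\|+\|q-T_nv\|$. Moreover, one of $\beta_n$ and $\gamma_n-\kappa$ is at least $a/2$. The right side therefore dominates a fixed positive multiple of $\|q-U_nq\|^2+\|v-Sv\|^2$. By Lemma 1.2 and the Lipschitz continuity of $S$, it dominates a fixed positive multiple of $R(q)^2$. Thus $\|w-\bar x\|^2\le r^2-\nu R(q)^2$, and (2.2) follows.

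Next, $\|v-\bar x\|\le r$, so (1.3) gives

$$
\|\Phi_nq-\bar x\|\le\beta_nr+(1-\beta_n)\|y-\bar x\|\le r+h_n\langle f(q)-q,j(y-\bar x)\rangle .
$$

Since $f(q)-q=(f(q)-f(\bar x))-(q-\bar x)-g$, we have

$$
\langle f(q)-q,j(q-\bar x)\rangle\le-\tau r-\psi(q).
$$

Also $\|y-q\|\le2R(q)+M\alpha_{n,2}$. The second inequality in (1.3) now yields (2.3).

**Step 2. Sufficiency.** Put $d_n=\|x_n-\bar x\|$. Fix $r>0$ and let $\Sigma=\{q\in C:\|q-\bar x\|=r\}$.

Suppose first that $\rho<\infty$, and let $\sigma<\rho+\tau r$. By (1.2), there is $\eta>0$ such that

$$
\psi(q)+\tau r-4MR(q)/r\ge\sigma+\eta\qquad\text{if }q\in\Sigma,\ R(q)\le\eta .
$$

Use (2.3) for these $q$ and (2.2) for the others. For all large $n$ we obtain $\|\Phi_nq-\bar x\|\le r-\sigma h_n$ on all of $\Sigma$. By Lemma 1.3 and (2.1),

$$
d_{n+1}\le\max\{r+\|g\|h_n+\varepsilon_n,\ d_n+\varepsilon_n-\sigma h_n\}\quad\text{for large }n. \tag{2.4}
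$$

Take $\sigma=\rho+\tau r/2$ and $u_n=\varepsilon_n-\sigma h_n$. Condition $(E_\rho)$, applied to $\sigma$ and to $\rho+\tau r/4$, gives the two hypotheses on $u_n$ in Lemma 1.4. Hence $\limsup d_n\le2r$.

If $\rho=\infty$, then $R$ is bounded away from zero on $\Sigma$. By (2.2) and Lemma 1.3, there is $s>0$ with $d_{n+1}\le\max\{2r,d_n-s\}$ for large $n$. Again $\limsup d_n\le2r$.

Since $r$ is arbitrary, $x_n\to\bar x$. In particular, exact steps lead to $\bar x$ from any point and any starting time.

**Step 3. Necessity.** Suppose that $(E_\rho)$ fails. Then there are $\sigma>\rho$, $\omega>0$ and intervals $[m,n]$, with $m$ arbitrarily large, such that

$$
\sum_{k=m}^n(\varepsilon_k-\sigma h_k)>\omega. \tag{2.5}
$$

Choose $\sigma'<\sigma$, $r>0$ and $\{q_i\}\in\mathcal Q$ with $\psi(q_i)\le\sigma'$ and $\|q_i-\bar x\|\ge r$ for all $i$.

Observe that $\langle f(\bar x)-\bar x,j(\bar x-q)\rangle=\psi(q)$. Since $j$ is uniformly continuous away from zero, there is $0<\delta<\frac14\min\{r,\omega\}$ such that

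$$
\langle f(x)-z,j(y-q)\rangle\le\psi(q)+\sigma-\sigma' \tag{2.6}
$$

whenever $x\in C$, the points $x,y,z$ are within $2\delta$ of $\bar x$, and $\|q-\bar x\|\ge r$.

Take an interval (2.5) so late that $e_k\le\delta/2$ and $\alpha_{k,2}(\|g\|+2\delta)\le\delta/2$ for $k\ge m$. Let $\|x_m-\bar x\|\le\delta$. We show that the errors can drive the orbit out of this ball by time $n+1$.

Having fixed the interval, choose $q=q_i$ with $2(n-m+1)R(q)\le\omega/2$. As long as $\|x_k-\bar x\|\le\delta$, take

$$
z_k=U_kx_k+e_k\,j(q-U_kx_k).
$$

Since $\|q-U_kx_k\|\ge r-\delta>e_k$, the point $z_k$ lies in $[U_kx_k,q]\subset C$. Put $v_k=\alpha_{k,1}z_k+(1-\alpha_{k,1})x_k$. Then

$$
\|v_k-q\|\le\|x_k-q\|+\|U_kq-q\|-\alpha_{k,1}e_k .
$$

The point $y_k=v_k+\alpha_{k,2}(f(x_k)-x_k)$ is within $2\delta$ of $\bar x$. By (1.3) and (2.6), $\|y_k-q\|\le\|v_k-q\|+\sigma\alpha_{k,2}$. Since $\|U_kq-q\|+\|T_kq-q\|\le2R(q)$, it follows that

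$$
\|x_{k+1}-q\|\le\|x_k-q\|-\varepsilon_k+\sigma h_k+2R(q).
$$

If $x_m,\dots,x_{n+1}$ all remained in the ball, summation would give $\|x_{n+1}-q\|<\|x_m-q\|-\omega/2$. This is impossible because $\|x_{n+1}-x_m\|\le2\delta<\omega/2$. So the orbit leaves the ball.

Now alternate two phases. In the $l$-th round, take exact steps until the start $m$ of a sufficiently late interval (2.5) at which $\|x_m-\bar x\|\le\delta/l$. This is possible by Step 2. Then leave the ball as above. The resulting orbit has $\liminf d_n=0$ and $\limsup d_n\ge\delta$. ∎

**Corollary 2.2.** *Assume (C1)–(C3) and $e_n\to0$, and put $c_n=\alpha_{n,1}e_n/\alpha_{n,2}$.*

1. *If $c_n\to c\in[0,\infty]$, then $\{e_n\}$ is admissible if and only if $c\le\rho$.*
2. *If $c=\limsup c_n<\infty$, then every orbit satisfies $\limsup\|x_n-\bar x\|\le(c-\rho)^+/(1-\alpha)$.*
3. *All vanishing tolerances are admissible if and only if the problem is well-posed, in the sense that every bounded sequence in $C$ with $R(q_k)\to0$ converges strongly to $\bar x$.*

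*Proof.* Part 1 follows from $c_n=\varepsilon_n/h_n$ and $\sum h_n=\infty$. For part 2 we may assume $\rho<\infty$. Take $r>(c-\rho)^+/\tau$ and $\sigma\in(c,\rho+\tau r)$ in (2.4), and apply Lemma 1.4 with any $s>r$. For part 3, well-posedness means $\rho=\infty$. If $\rho<\infty$, then $e_n=\sqrt{\alpha_{n,2}}$ is not admissible, by part 1. ∎

The bound in part 2 is attained. Take $H=C=\mathbb R$, $S=I$, $A=0$, $B=N_{[0,\infty)}$, $f(x)=\alpha x-\rho$, $\beta_n=\alpha_{n,3}=0$ and $c_n=c>\rho$. With $x_1=0$ and $z_n=x_n+e_n$, the orbit tends to $(c-\rho)/(1-\alpha)$.

We next compute the margin. Let $N_{\mathcal F}(\bar x)$ denote the normal cone and $\mathbb B$ the closed unit ball.

**Proposition 2.3.** *Put $\rho_{\mathcal F}=\inf\{\psi(p):p\in\mathcal F\setminus\{\bar x\}\}$. Then*

$$
\rho\le\rho_{\mathcal F}=\sup\{s\ge0:\ f(\bar x)-\bar x+s\mathbb B\subset N_{\mathcal F}(\bar x)\}.
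$$

*We have $\rho=\rho_{\mathcal F}$ if $\operatorname{dist}(q_k,\mathcal F)\to0$ for every bounded sequence with $R(q_k)\to0$. This is always so when $\dim H<\infty$. In any dimension, if $\mathcal F=\{\bar x\}$, then $\rho$ is either $0$ or $\infty$.*

*Proof.* Constant sequences give $\rho\le\rho_{\mathcal F}$. For $p\ne\bar x$, the inequality $\langle-g+v,p-\bar x\rangle\le0$ holds for all $v\in s\mathbb B$ exactly when $s\le\psi(p)$. This proves the formula.

If $\{q_k\}\in\mathcal Q$ and $\operatorname{dist}(q_k,\mathcal F)\to0$, then $P_{\mathcal F}q_k\neq\bar x$ for large $k$ and $\psi(q_k)-\psi(P_{\mathcal F}q_k)\to0$. Hence $\rho\ge\rho_{\mathcal F}$. Finally, if $\mathcal F=\{\bar x\}$, every sequence in $\mathcal Q$ converges weakly to $\bar x$, so $\psi(q_k)\to0$. ∎

**Example 2.4.** In infinite dimensions, $\mathcal F$ and $f$ do not determine $\rho$. Let $H=C=\mathbb R\times\ell^2$ and $\mu>0$, and take

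$$
K=\{(t,y):\|y\|\le\mu t\},\quad S=I,\quad B=N_K,\quad A(t,y)=\big(0,(y_i/i)_i\big),\quad f\equiv(-1,0).
$$

For every $\mu$ we have $\mathcal F=[0,\infty)\times\{0\}$, $\bar x=0$ and $\rho_{\mathcal F}=1$. Every sequence in $\mathcal Q$ approaches $K$, and $\psi\ge(1+\mu^2)^{-1/2}$ on $K\setminus\{0\}$. If $\mathbf e_k$ is the standard basis of $\ell^2$, the sequence $(1,\mu\mathbf e_k)$ belongs to $\mathcal Q$ and attains this value. Thus $\rho=(1+\mu^2)^{-1/2}$.

Under an error bound, tolerances strictly below the margin also permit a rate.

**Theorem 2.5.** *Assume (C1)–(C3), with $\alpha_{n,2}=(n+1)^{-s}$ and $0<s\le1$. Suppose that $\operatorname{dist}(x,\mathcal F)\le KR(x)^\theta$ for $x\in C$ near $\bar x$, where $0<\theta\le1$. If $\limsup\alpha_{n,1}e_n/\alpha_{n,2}<\rho$, then every orbit satisfies*

$$
\|x_n-\bar x\|=O\big(\alpha_{n,2}^{\theta/(2-\theta)}\big).
$$

*Proof.* Choose $0<c<\sigma<\rho$ with $\varepsilon_n\le ch_n$ for large $n$. Put $t=\theta/(2-\theta)\le1$ and $r_n=L\alpha_{n,2}^t$. We shall choose $\eta\in(0,1/K)$ small, then $L$ large, and then $n$ large. Let $q\in C$ with $\|q-\bar x\|=r_n$. For large $n$ we have $M\le\|g\|+1$ in (2.2) and (2.3).

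Suppose that $R(q)\le(\eta r_n)^{1/\theta}$. Then $\operatorname{dist}(q,\mathcal F)\le K\eta r_n<r_n$, so this case cannot occur if $\rho=\infty$. Otherwise (1.3) and $\rho\le\rho_{\mathcal F}$ give $\psi(q)\ge\rho-2\|g\|K\eta$. Also $R(q)/r_n\le\eta$ and $\alpha_{n,2}/r_n\le1/L$. For small $\eta$ and large $L$, (2.3) gives

$$
\|\Phi_nq-\bar x\|\le r_n-\sigma h_n.
$$

If instead $R(q)>(\eta r_n)^{1/\theta}$, then $R(q)^2/r_n\ge\eta^{2/\theta}L^{1/t}\alpha_{n,2}$. For large $L$, (2.2) gives the same conclusion.

By Lemma 1.3 and (2.1), there is a constant $L'$ such that $b_n=L'\alpha_{n,2}^t$ satisfies

$$
d_{n+1}\le\max\{b_{n+1},\ d_n-(\sigma-c)h_n\}
$$

for large $n$. Since $b_n-b_{n+1}=o(h_n)$, we obtain

$$
d_{n+1}-b_{n+1}\le\max\{0,\ d_n-b_n-\tfrac12(\sigma-c)h_n\}
$$

for large $n$. As $\sum h_n=\infty$, it follows that $d_n\le b_n$ eventually. ∎

For the exact Halpern iteration with a wider class of operators, and without a margin assumption, the exponent obtained in [2] is $\theta/(4-2\theta)$. In our setting a positive margin doubles it, even in the presence of errors.

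We now turn to the unrelaxed iteration

$$
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)z_n,\qquad z_n\in C,\quad\|z_n-Tx_n\|\le e_n, \tag{2.7}
$$

where $T$ is an arbitrary nonexpansive mapping. In a Hilbert space this is (1.1) with $S=I$, $A=I-T$, $B=N_C$ and $\beta_n=\alpha_{n,3}=0$, at the endpoint $\lambda_n=2\xi=1$ excluded by (C3).

We work under the hypotheses of Lemma 1.5 and denote its limit by $\bar x$. For $x\ne0$, let $j(x)$ be the functional of norm one with $\langle x,j(x)\rangle=\|x\|$. It is odd and uniformly continuous away from zero, and the first inequality in (1.3) still holds. Define $g$, $\psi$ and admissibility as before.

The errors can now follow a moving orbit of $T$, so the margin becomes a minimal orbit average, as in ergodic optimization [10]. Put

$$
\Lambda_N(r)=\inf\Big\{\sum_{k=1}^N\psi(T^kq):\ q\in C,\ \|q-\bar x\|\le2r,\ \|T^Nq-\bar x\|\ge r\Big\}.
$$

Since $\|T^kq-\bar x\|$ is nonincreasing in $k$, the sequence $\Lambda_N(r)$ is superadditive. We may therefore define

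$$
\rho^*(r)=\lim_N\frac{\Lambda_N(r)}N=\sup_N\frac{\Lambda_N(r)}N,\qquad \rho^*=\inf_{r>0}\rho^*(r).
$$

**Theorem 2.6.** *Under the hypotheses of Lemma 1.5, $\rho^*\in[0,\|g\|]\cup\{\infty\}$. A sequence $0\le e_n\to0$ is admissible for (2.7) if and only if $(E_{\rho^*})$ holds with $\varepsilon_n=e_n$ and $h_n=\alpha_n$.*

*Proof.* **Necessity.** For the moment we allow $\rho^*$ to be negative. Suppose that (2.5) holds on arbitrarily late intervals for some $\sigma>\rho^*$ and $\omega>0$. Choose $r$ and $\sigma'$ with $\rho^*(r)<\sigma'<\sigma$, and choose $\delta$ as in (2.6). Fix such an interval with $e_k\le\delta/2$ for $k\ge m$, and put $L=n-m+1$.

We first find points $p_m,\dots,p_{n+1}\in C$ with $p_{k+1}=Tp_k$ and $\|p_k-\bar x\|\ge r$ such that

$$
D+\sum_{k=m}^n\alpha_k\psi(p_{k+1})\le\sigma'\sum_{k=m}^n\alpha_k,\qquad D=\|p_m-\bar x\|-\|p_{n+1}-\bar x\|. \tag{2.8}
$$

Let $q$ attain $\Lambda_N(r)$ to within $1$. Consider $p_k=T^{i+k-m}q$ for the shifts $i=0,\dots,N-L$. The mean of $D$ over these shifts is at most $Lr/(N-L+1)$. For each $k$, the mean of $\psi(p_{k+1})$ is at most $\rho^*(r)+O(L/N)$, because only $L-1$ of the $N$ bounded terms are omitted. For large $N$, some shift therefore satisfies (2.8).

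Let $\|x_m-\bar x\|\le\delta$. While the orbit stays in this ball, obtain $z_k\in C$ by moving $Tx_k$ a distance $e_k$ towards $p_{k+1}$. Then

$$
\|z_k-p_{k+1}\|\le\|x_k-p_k\|-e_k.
$$

Suppose that $x_m,\dots,x_{n+1}$ all stay in the ball. Since $x_{k+1}=z_k+\alpha_k(f(x_k)-z_k)$, inequalities (1.3) and (2.6) give

$$
\|x_{k+1}-p_{k+1}\|\le\|x_k-p_k\|-e_k+\alpha_k\big(\psi(p_{k+1})+\sigma-\sigma'\big).
$$

Summing and using (2.5) and (2.8), we get

$$
\|x_{n+1}-p_{n+1}\|-\|x_m-p_m\|<-D-\omega.
$$

The left side is at least $-D-2\delta$, a contradiction. Alternating such escapes with exact steps, which return towards $\bar x$ by Lemma 1.5, produces a divergent orbit.

The zero tolerances are admissible by Lemma 1.5, so they satisfy $(E_{\rho^*})$. This forces $\rho^*\ge0$. The stated range follows from $|\psi|\le\|g\|$.

**Sufficiency.** Fix $r>0$. If $\rho^*<\infty$, put $\sigma=\rho^*+\tau r/2$ and choose $N$ with $\Lambda_N(r)/N>\rho^*-\tau r/2$. If $\rho^*=\infty$, choose $N$ with $\Lambda_N(r)=\infty$.

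Let $\Phi_nx=\alpha_nf(x)+(1-\alpha_n)Tx$, and let $\Psi_n=\Phi_{n+N-1}\cdots\Phi_n$. The map $\Psi_n$ is nonexpansive, and $\Psi_n\bar x\to\bar x$. For $q\in C$ with $\|q-\bar x\|=2r$, put $w_0=q$ and $w_{k+1}=\Phi_{n+k}w_k$. As $n\to\infty$, we have $\|w_k-T^kq\|\to0$ uniformly in $q$ and $k\le N$.

If $\|T^Nq-\bar x\|<r$, then $\|\Psi_nq-\bar x\|\le3r/2$ for large $n$. This is the only case when $\Lambda_N(r)=\infty$.

Otherwise, apply $j(w_{k+1}-\bar x)$ to the identity

$$
w_{k+1}-\bar x=\alpha_{n+k}(f(w_k)-f(\bar x))+(1-\alpha_{n+k})(Tw_k-\bar x)-\alpha_{n+k}g.
$$

This gives

$$
\|w_{k+1}-\bar x\|\le(1-\tau\alpha_{n+k})\|w_k-\bar x\|-\alpha_{n+k}\psi(w_{k+1}).
$$

Now $\|w_k-\bar x\|\ge r-o(1)$, $\psi(w_k)=\psi(T^kq)+o(1)$ and $\alpha_{n+k}/\alpha_n\to1$. Hence, uniformly in $q$ and for large $n$,

$$
\|\Psi_nq-\bar x\|\le2r-\alpha_n\big(\Lambda_N(r)+N\tau r-o(1)\big)\le2r-\sigma\sum_{k=n}^{n+N-1}\alpha_k .
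$$

Along an orbit, $\|x_{n+N}-\Psi_nx_n\|\le\sum_{k=n}^{n+N-1}e_k$. By Lemma 1.3, $d_{n+N}\le\max\{3r,d_n+u_n\}$ for large $n$, where

$$
u_n=\sum_{k=n}^{n+N-1}(e_k-\sigma\alpha_k)\ \text{ if }\rho^*<\infty,\qquad u_n=-r/4\ \text{ if }\rho^*=\infty.
$$

Lemma 1.4 applies along each residue class modulo $N$ and gives $\limsup d_n\le3r$. Since $r$ is arbitrary, the proof is complete. ∎

In a Euclidean space, the means $N^{-1}\sum_{k=1}^NT^kq$ converge to a point $\Pi q$, by Baillon's theorem [1]. Put $\Delta(q)=\lim_k\|T^kq-\bar x\|$.

**Corollary 2.7.** *If the space in Theorem 2.6 is a finite-dimensional Hilbert space, then*

$$
\rho^*=\inf\Big\{\frac{\langle g,\Pi q-\bar x\rangle}{\Delta(q)}:\ q\in C,\ \Delta(q)>0\Big\}.
$$

*Proof.* If $r=\Delta(q)>0$, the averages of $\psi(T^kq)$ tend to the displayed quotient. A tail of this orbit lies in the compact set $\Omega_r=\{x\in C:r\le\|x-\bar x\|\le2r\}$. So the quotient is at least $\rho^*(r)$.

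Conversely, let $\rho^*(r)<\infty$, and let $q_N$ attain $\Lambda_N(r)$ to within $1$. A weak cluster point of the measures $N^{-1}\sum_{k=1}^N\delta_{T^kq_N}$ is a $T$-invariant probability $\mathfrak m$ carried by $\Omega_r$, and $\int\psi\,d\mathfrak m=\rho^*(r)$. By invariance, $\Delta\ge r$ almost everywhere. By invariance and dominated convergence, the integral of the quotient is also $\rho^*(r)$. So the quotient is at most $\rho^*(r)$ at some point. ∎

Relaxation can therefore enlarge the margin. In $\mathbb R^2$, let $K=\{(t,y):|y|\le\mu t\}$ with $\mu>0$, let $T$ be $P_K$ followed by reflection in the $t$-axis, and let $f\equiv(-1,0)$. Corollary 2.7 gives $\rho^*=(1+\mu^2)^{-1/2}$ for $T$, and $\rho^*=1$ for $(I+T)/2$. For $T=-I$, the two margins are $0$ and $\infty$.

**Example 2.8.** Without smoothness, there may be no margin at all. Let $C=\mathbb R^2$ with the norm $|s|+|t|$, and take

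$$
\phi(t)=\tfrac12t\sin\ln|t|,\quad \phi(0)=0,\quad T(s,t)=\big((s+\phi(t))^+,0\big),\quad f\equiv(-1,1),\quad\alpha_n=\tfrac1{n+1}.
$$

Since $\phi$ is $1$-Lipschitz, $T$ is nonexpansive. Write $Tx_n=(p_n,0)$. For $e_n\to0$, an orbit of (2.7) converges to $0$ exactly when $p_n\to0$. Moreover,

$$
p_{n+1}\le\big[(1-\alpha_n)(p_n+e_n)-\alpha_n+\phi(\alpha_n)\big]^+,
$$

with equality if $z_n=(p_n+e_n,0)$.

For $e_n=\alpha_n-\phi(\alpha_n)$ we obtain $p_{n+1}\le(1-\alpha_n)p_n$. So this sequence is admissible, with $\bar x=0$. For $e_n=\alpha_n$, the equality case gives

$$
p_{n+1}-p_n\ge\phi(\alpha_n)-\alpha_n(p_n+\alpha_n).
$$

There are arbitrarily late intervals with $\sum\alpha_n\ge1$ on which $\phi(\alpha_n)\ge0.4\alpha_n$. Hence $p_n\not\to0$, and $e_n=\alpha_n$ is not admissible.

There are also such intervals on which $\phi(\alpha_n)\le-0.4\alpha_n$. Thus the admissible sequence violates $(E_\rho)$ for every $\rho\le1$, whereas the inadmissible one satisfies $(E_\rho)$ for every $\rho\ge1$. No condition $(E_\rho)$ describes the admissible tolerances.

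We close with an application to the variational inequality $VI(C,A)$, which asks for $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

**Theorem 2.9.** *Let $C\subset\mathbb R^d$ be a polyhedron, and let $A$ be affine and $\xi$-inverse-strongly monotone. Suppose that $VI(C,A)$ has more than one solution. Let $f:C\to C$ be a contraction, assume (C3), let $c\ge0$, and consider*

$$
x_{n+1}=\frac{f(x_n)+nz_n}{n+1},\qquad z_n\in C,\quad \|z_n-P_C(x_n-\lambda_nAx_n)\|\le\frac cn .
$$

*Let the unit vectors $u_1,\dots,u_k$ generate the tangent cone of the solution set at $\bar x$, and put*

$$
\rho=\min_i\langle\bar x-f(\bar x),u_i\rangle.
$$

*Then every orbit converges to $\bar x$ if and only if $c\le\rho$. If $c<\rho$, every orbit satisfies $\|x_n-\bar x\|=O(1/n)$.*

*Proof.* Take $B=N_C$, $S=I$, $\kappa=\beta_n=\alpha_{n,3}=0$ and $\gamma_n=1/2$ in (1.1). The mapping $I-U_\xi$ is piecewise affine. Its convex zero set $\mathcal F$ is therefore a polyhedron, and Robinson's theorem [15] gives $\operatorname{dist}(x,\mathcal F)\le KR(x)$ near $\bar x$.

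Each $u_i$ points into $\mathcal F$, so $0\le\rho_{\mathcal F}\le\rho$. For $u=\sum t_iu_i$ with $t_i\ge0$, we have $\langle g,u\rangle\ge\rho\sum t_i\ge\rho\|u\|$. Hence $\rho_{\mathcal F}=\rho$, and this is the margin by Proposition 2.3. Since $\alpha_{n,1}e_n/\alpha_{n,2}=c$, Corollary 2.2 and Theorem 2.5 give the conclusions. ∎
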